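\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\E{\mathrm{E}}
\def\mathP{\mathrm{Pr}}
\def\mathR{\mathbb{R}}
\def\I{\mathcal{I}}
\def\ii{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Aperiodic Stationary Fields with Parametric Linear Aggregates Are Normal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal mean-variance mixtures, such as the generalized hyperbolic model, keep all linear aggregates of a spatial field within one parametric family, but their dependence persists at long range. We determine which other fields have this closure property. Consider a stationary field that is continuous in probability and has no periodic component; the last condition is automatic under mixing, and under isotropy in dimension at least two. We prove that the laws of all pairs of linear aggregates, with weights of either sign, lie in a regularly parametrized finite-dimensional family if and only if the field is conditionally Gaussian, with a random constant mean and a random covariance function confined to a finite-dimensional space. We assume no moments and no bound on the number of parameters. Pairs cannot be replaced by single aggregates. It follows that a mixing field with this property is Gaussian, and that an isotropic one with continuous margins cannot be asymptotically dependent at one distance and asymptotically independent at another. If the conditional laws also lie in a piecewise smooth finite-dimensional family, the field is a Gaussian location-scale mixture, up to a random choice among finitely many correlation functions.
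\end{abstract}

\section{Introduction}

A model for spatial extremes has to describe joint exceedances at nearby and at distant sites, and it has to remain workable when the data are aggregated or conditioned on. Few models do both. Huser et al.\ (2024) review the available constructions, and list among the aims of the field a model with asymptotic dependence at short range and independence at long range.

Among the most workable non-Gaussian models are the normal mean-variance mixtures
\begin{equation}\label{nmvm}
X(s)=\mu+\gamma R+\sqrt{R}\,W(s),
\end{equation}
where $W$ is a Gaussian field and $R\geq0$ is an independent random variable. Zhang et al.\ (2022) brought them into spatial extremes, with $R$ generalized inverse Gaussian. The finite-dimensional laws are then generalized hyperbolic (GH), a family that is closed under marginalization, linear maps and conditioning (Bl{\ae}sild and Jensen, 1981). Related Gaussian mixtures are studied by Huser et al.\ (2017) and Dell'Oro et al.\ (2026). Zhang et al.\ also found the drawback of the model in their wind gust data: since $R$ is shared by all sites, dependence is overestimated at large distances.

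Remedies include random partitions (Morris et al., 2017), Cauchy convolutions (Krupskii and Huser, 2022) and spatially varying scale variables (Hazra et al., 2025). None of them comes with a closure property like that of the GH family. One might hope that a larger family, with perhaps fifty shape parameters instead of three, would contain all aggregates of some mixing non-Gaussian field. In geostatistics the corresponding wish is known as permanence of distribution under change of support (Chil\`es and Delfiner, 2012).

Here we show that no such family exists, and we identify all the fields that do have the closure property. Our setting is that of stationary fields that are continuous in probability and have no periodic component. This includes mixing fields, and isotropic fields in dimension at least two. Theorem~\ref{main} states that the laws of all pairs of signed linear aggregates lie in a family with finitely many parameters, under any one of three mild regularity conditions, if and only if the field is Gaussian given finitely many random variables $M,R_1,\dots,R_m$, with mean $M$ and covariance function $\sum_jR_jC_j$. Thus the form of (\ref{nmvm}) is essentially dictated by closure, and among mixing fields only Gaussian ones remain. For isotropic fields with continuous margins, closure also prevents the tail dependence class from changing with distance (Theorem~\ref{tail}). If conditional laws are required to lie in a piecewise smooth parametric family too, only location-scale mixtures with finitely many possible correlation functions remain (Theorem~\ref{cond}).

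The earlier characterizations of Gaussian mixtures that we know of prescribe a symmetry or a functional form. Schoenberg (1938), Smith (1981) and Kano (1994) start from invariance under rotations. Vershik (1964) and Hardin (1982) start from linearity of regression, and Chamberlain (1983) from portfolios whose laws are determined by their mean and variance. More recently, Lee et al.\ (2026) characterized Gaussian processes by a Bayesian representer property, and Zheng and Zhou (2026) showed that an infinite exchangeable sequence is Gaussian once its bivariate margins are. In Theorem~\ref{main} the family is unspecified, its dimension is arbitrary, and no moments are assumed. The proof borrows three known devices: the differencing argument behind the Darmois--Skitovich theorem (Kagan et al., 1973), switching configurations from discrete tomography (Herman and Kuba, 1999), and exchangeable limits of subsequences (Aldous, 1977).

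Section 2 defines the models and the closure property. Section 3 proves the characterization, Section 4 applies it to tail dependence and to conditioning, and Section 5 discusses its limits.

\section{Modeling}

\subsection{Stationary Fields and Normal Mixtures}\label{fields}

Throughout, $X=\{X(s):s\in\mathcal S\}$ is a real, strictly stationary random field on $\mathcal S=\mathbb Z^k$ or $\mathR^k$ that is continuous in probability. A \emph{weight} is a finitely supported function $v:\mathcal S\to\mathR$, and $X(v)=\sum_sv(s)X(s)$ is the corresponding \emph{aggregate}. We write $1_s$ for the unit weight at $s$, and $v^h$ for the translate of $v$ by $h$. Point masses count as Gaussian laws.

Translations act on the separable space $L^2(\sigma(X))$ as a strongly continuous unitary group $(T_h)$. Let $\I$ be the $\sigma$-field of invariant events, and put
\[
\varphi(v)=\E\{e^{\ii X(v)}\mid\I\}.
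\]
For each finite set of sites, we compute $\varphi$ from a regular conditional distribution.

We call $X$ \emph{aperiodic} if every common eigenvector of the $T_h$ is invariant. Weak mixing is the same as aperiodicity together with ergodicity. An isotropic field on $\mathR^k$, $k\geq2$, is aperiodic, since the rotations of a non-zero eigenfrequency would give uncountably many orthogonal eigenvectors. If $X$ is aperiodic, vectors orthogonal to $L^2(\I)$ have atomless spectral measures. Wiener's lemma and separability then give a sequence $(h_n)$ such that
\begin{equation}\label{shift}
T_{h_n}f\to\E(f\mid\I)\quad\text{weakly in }L^2,\text{ for every }f\in L^2 .
\end{equation}

We call $X$ a \emph{finite-factor normal mixture} if there are random variables $M,R_1,\dots,R_m$ and continuous even functions $C_1,\dots,C_m$ such that, given $(M,R_1,\dots,R_m)$, the field is Gaussian with
\begin{equation}\label{mix}
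\text{mean }M\quad\text{and covariance function}\quad C(h)=\sum_{j=1}^mR_jC_j(h).
\end{equation}
The joint law of the mixing variables is arbitrary, provided that $C$ is almost surely a covariance function. Model (\ref{nmvm}) has $m=1$ and $M=\mu+\gamma R$. Another example is $M+\sum_j\sqrt{R_j}\,W_j$, with independent stationary Gaussian fields $W_j$.

\subsection{Parametric Closure under Aggregation}

We call $X$ \emph{$N$-parametric} if there is a family $\{P_\theta:\theta\in\Theta\}$ of laws on $\mathR^2$, with $\Theta\subset\mathR^N$, that contains the law of $(X(v),X(w))$ for all linearly independent weights $v,w$, and if at least one of the following conditions holds.
\begin{itemize}
\item[(R1)] The map $\theta\mapsto P_\theta$ is weakly continuous and, for weights on any fixed finite set of sites, the parameter of the pair can be chosen as a continuous function of $(v,w)$.
\item[(R2)] For each $t$, the characteristic function $\hat P_\theta(t)$ is Lipschitz in $\theta$ on each of countably many sets that cover $\Theta$.
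\item[(R3)] The set $\Theta$ is $\sigma$-compact, and $\theta\mapsto P_\theta$ is weakly continuous and injective.
\end{itemize}
We call $X$ \emph{parametric} if it is $N$-parametric for some $N\geq1$. Some regularity is needed, because the set of all laws is in bijection with $\mathR$. The conditions ask, respectively, for a continuous transformation rule, for piecewise smoothness, or for identifiability. The bivariate GH family, with its limiting cases, satisfies (R2).

\subsection{Measures of Tail Dependence}

If $X(0)$ has a continuous distribution function $F$, we follow Coles et al.\ (1999) and put
\[
\chi_u(h)=\mathP[F\{X(h)\}>u\mid F\{X(0)\}>u],\qquad 0<u<1 .
\]
Sites at lag $h$ are asymptotically independent if $\chi_u(h)\to0$ as $u\to1$, and asymptotically dependent if the limit is positive. These notions depend only on the copula.

\section{Characterization of Parametric Fields}

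\subsection{A Topological Obstruction}

We first recall the classical results that we use.

\begin{lemma}\label{tools}
\begin{itemize}
\item[(i)] (Cram\'er and Marcinkiewicz; see Lukacs, 1970.) A characteristic function $g$ is Gaussian if $|g|^2$ is Gaussian, or if $g$ is the exponential of a polynomial near the origin.
\item[(ii)] (Stable convergence; see H\"ausler and Luschgy, 2015, Chapter 3.) For identically distributed random variables $f_n$, there are a subsequence and a random probability measure $\nu$ such that $b(f_n)\to\int b\,d\nu$ weakly in $L^2$ for every bounded continuous function $b$.
\item[(iii)] (Hurewicz and Wallman, 1941, Chapters III and VI.) Let a separable metric space be a countable union of compact sets, each homeomorphic to a subset of $\mathR^N$. Every bounded continuous map from this space to $\mathR^{N+1}$ can be approximated uniformly by continuous maps that omit a prescribed value.
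\end{itemize}
\end{lemma}

Let $B\subset\mathR^{N+1}$ be a closed ball with center $x^0$. We call a continuous map $f:B\to\mathR^{N+1}$ \emph{outward} if, for some $y$,
\[
\langle f(x)-y,\,x-x^0\rangle>0\quad\text{for all }x\in\partial B .
\]
This inequality survives small uniform perturbations of $f$ and of $y$. By Brouwer's theorem, the image of an outward map therefore contains a neighborhood of $y$. The next lemma is the only consequence of being parametric that we need.

\begin{lemma}\label{top}
Let $X$ be aperiodic and $N$-parametric. Let $v_l(x),w_l(x)$, $l=1,\dots,n$, be weights on a fixed finite set of sites that depend continuously on $x\in B$, and let $\tau_0,\dots,\tau_N\in\mathR$. Consider the map with components
\begin{equation}\label{maps}
f_r(x)=\E\prod_{l=1}^n\big|\varphi\{v_l(x)+\tau_rw_l(x)\}\big|^2,\qquad r=0,\dots,N .
\end{equation}
If $f$ is such a map, or a uniform limit of such maps, then $Lf$ is not outward for any square matrix $L$. In particular, if $f$ is $C^1$, its Jacobian determinant vanishes in the interior of $B$.
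\end{lemma}

\begin{proof}
For shifts $a_l,b_l\in\mathcal S$, put $v=\sum_l(v_l^{a_l}-v_l^{b_l})$ and $w=\sum_l(w_l^{a_l}-w_l^{b_l})$. Let the $2n$ shifts run through the sequence in (\ref{shift}), one after the other. Each passage to the limit replaces one factor of $e^{\ii X(v+\tau_rw)}$ by its conditional expectation given $\I$. Hence the iterated limit of $\E e^{\ii X(v+\tau_rw)}$ is $f_r(x)$. By stationarity, all the functions of $x$ involved are equicontinuous, so each limit is uniform. Adding small unit weights at two new sites makes $v(x)$ and $w(x)$ linearly independent for every $x$.

If $Lf$ were outward, there would thus be an outward map $x\mapsto\Psi(P^x)$, where $P^x$ is the law of $(X\{v(x)\},X\{w(x)\})$, which belongs to the family, and
\[
\Psi(P)=L\,\{\mathrm{Re}\,\hat P(1,\tau_r)\}_{r=0}^N .
\]
Under (R2), the image of this map lies in countably many Lipschitz images of subsets of $\mathR^N$, and is Lebesgue null. Under (R1), the map factors continuously through a compact subset of $\Theta$. On that set we approximate $\theta\mapsto\Psi(P_\theta)$ by a polynomial map, and obtain an outward map with null image. Under (R3), Lemma~\ref{tools}(iii) gives a small perturbation that omits $y$. Each case contradicts Brouwer's theorem.

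For the last claim, take $L$ to be the inverse of a non-singular Jacobian matrix, and restrict $f$ to a small ball.
\end{proof}

\subsection{Conditional Gaussianity}

Fix a weight $v$ and put $g(x)=|\varphi(xv)|^2$, $x\in\mathR$. This is the characteristic function of a random symmetric law $\nu$, and $0\leq g\leq1$. The maps
\begin{equation}\label{scalar}
f_r(x)=\E\prod_lg\{a_l(x)+b_l(x)r\},\qquad r=0,\dots,N,
\end{equation}
with continuous real functions $a_l,b_l$, are of the form (\ref{maps}). We want to differentiate them, so we first show that $\nu$ has a mean.

\begin{lemma}\label{mean}
If $X$ is aperiodic and $N$-parametric, then $\int|y|\,\nu(dy)<\infty$ almost surely.
\end{lemma}

\begin{proof}
Put $G(\delta)=\int\min(1,\delta^2y^2)\,\nu(dy)$. This random function is non-decreasing, bounded by one, and tends to zero with $\delta$. Elementary bounds on $1-\cos z$ and $1-z^{-1}\sin z$ give
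\begin{equation}\label{elem}
1-g(x)\leq2G(|x|),\qquad \frac1\delta\int_0^\delta\{1-g(x)\}\,dx\geq \frac{G(\delta)}7 .
\end{equation}
Suppose that the mean is infinite with positive probability. We construct an outward map of the form (\ref{scalar}).

\emph{Step 1: choice of a scale.} We claim that, for every $\varepsilon\in(0,1)$, there are $\delta>0$ and a finite product $\zeta=\prod_lg(x_l)$ such that $\bar\nu=\E(\zeta\nu)$ and $\bar G=\E(\zeta G)$ satisfy
\begin{equation}\label{scale}
\bar G(\delta)>0,\qquad \bar\nu(|y|\geq1/\delta)\geq\bar G(\delta)/4,\qquad \E\{\zeta G(\delta)^2\}\leq2\varepsilon\bar G(\delta).
\end{equation}
Choose $\varepsilon'\in(0,1/2)$ with $(1-2\varepsilon')^{15/\varepsilon}\geq2^{-0.1}$. Then choose $\delta_1>0$ such that the event
\[
\Omega_1=\Big\{\int|y|\,\nu(dy)=\infty,\ G(\delta_1)\leq\varepsilon'\Big\}
\]
has positive probability. On $\Omega_1$ we have $G(2^{-p})\geq2^{-1.1p}$ for infinitely many integers $p$, because $\nu(|y|\geq2^p)\leq G(2^{-p})$. By the Borel--Cantelli lemma, there are arbitrarily large $p$ with
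\[
\mathP\big[\Omega_1\cap\{G(2^{-p})\geq2^{-1.1p}\}\big]\geq2^{-0.1p}.
\]
Fix such a $p$, and let $K=\lceil14p/\varepsilon\rceil\leq15p/\varepsilon$. By (\ref{elem}), the average of $\zeta=\prod_{l\leq K}g(x_l)$ over $(x_l)\in[0,\delta_1]^K$ is at most $e^{-KG(\delta_1)/7}$. So for some deterministic choice of the $x_l$,
\[
\E\{\zeta;\,G(\delta_1)>\varepsilon\}\leq e^{-2p}.
\]
On $\Omega_1$ we have $\zeta\geq(1-2\varepsilon')^K\geq2^{-0.1p}$. Hence $\bar G(2^{-p})\geq2^{-1.3p}$.

For $p$ large, the first and third claims in (\ref{scale}) now hold for all $\delta\in[2^{-p},\delta_1]$, since $\E\{\zeta G(\delta)^2\}\leq\varepsilon\bar G(\delta)+e^{-2p}$. The function $\bar G$ is locally Lipschitz, and almost everywhere
\[
\delta\bar G'(\delta)=2\{\bar G(\delta)-\bar\nu(|y|\geq1/\delta)\}.
\]
If the second claim failed throughout $[2^{-p},\delta_1]$, we would have $\delta\bar G'\geq1.5\,\bar G$ there, and so $\bar G(2^{-p})\leq(2^{-p}/\delta_1)^{1.5}$. This is false for large $p$, which proves (\ref{scale}).

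\emph{Step 2: switches.} Constants $c,c',c''>0$ below depend only on $N$. For $z=(a,b)\in\mathR^2$, write $z(r)=a+br$ and let $[z]$ be the unit mass at $z$. Fix $j\in\{0,\dots,N\}$ and $h\in[0,\delta]$. The convolution of the $N$ signed measures
\[
2[(0,0)]-[(-qh,h)]-[(qh,-h)],\qquad q\in\{0,\dots,N\}\setminus\{j\},
\]
expands as $\sum_{l=1}^J([z_l^+]-[z_l^-])$, with $J=4^N/2$ and $|z_l^\pm(r)|\leq N^2\delta$ for $r=0,\dots,N$. Put $D(x)=\E[\zeta\{1-g(x)\}]=\int(1-\cos xy)\,\bar\nu(dy)$. Then
\[
\sum_{l=1}^J\big[D\{z_l^-(r)\}-D\{z_l^+(r)\}\big]=\int\prod_{q\neq j}\big[2-2\cos\{(r-q)hy\}\big]\,\bar\nu(dy).
\]
This vanishes for $r\neq j$. Call its value at $r=j$ $s_j$. For $r=j$ the integrand is a non-negative, non-zero trigonometric polynomial in $hy$, so its average over $h\in[0,\delta]$ is bounded below by a positive constant whenever $|y|\geq1/\delta$. By (\ref{scale}), we can fix $h=h_j$ so that $s_j\geq c\,\bar G(\delta)$.

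\emph{Step 3: the outward map.} Let $A$ be a positive integer. For each $j$, take $2A$ copies of the configuration $(z_l^-)_{l\leq J}$. As $x_j$ runs from $-A$ to $A$, move these copies linearly to $(z_l^+)_{l\leq J}$, one copy during each unit interval. For $x\in[-A,A]^{N+1}$ put
\[
f_r(x)=\E\Big[\zeta\prod_zg\{z(r)\}\Big],
\]
where $z$ ranges over all $2AJ(N+1)$ points in their current positions. This map has the form (\ref{scalar}).

By (\ref{elem}), each number $t_z=1-g\{z(r)\}\in[0,1]$ is at most $2N^4G(\delta)$. We have
\[
0\leq\prod_z(1-t_z)-1+\sum_zt_z\leq\Big(\sum_zt_z\Big)^2,
\]
and at most one copy for each $j$ is in motion. Step 2 and (\ref{scale}) therefore give constants $y_r$ with
\[
|f_r(x)-y_r-s_rx_r|\leq c'(1+A^2\varepsilon)\,\bar G(\delta).
\]
On the sphere $\|x\|=A$, it follows that
\[
\langle f(x)-y,x\rangle\geq\{cA^2-c''A(1+A^2\varepsilon)\}\,\bar G(\delta).
\]
This is positive if we choose $A>2c''/c$ and $\varepsilon<A^{-2}$ at the outset. So $f$ is outward, contrary to Lemma~\ref{top}.
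\end{proof}

The next lemma concerns an arbitrary random characteristic function. We shall use it twice.

\begin{lemma}\label{det}
Let $g$ be the characteristic function of a random law $\nu$ on $\mathR$ with $\E\int|y|\,\nu(dy)<\infty$. Suppose that, for all $n\geq N$ and all real $a_l,b_l$, $l=0,\dots,n$,
\begin{equation}\label{detcond}
\det\Big[\E\Big\{g'(a_j+b_jr)\prod_{l\neq j}g(a_l+b_lr)\Big\}\Big]_{r,j=0}^N=0 .
\end{equation}
Then $\nu$ is Gaussian almost surely.
\end{lemma}

\begin{proof}
Let $g_0,\dots,g_N$ be independent copies of $g$. Put $F(a,b)=\prod_{r=0}^Ng_r(a+br)$, and let $\mathcal G$ be the $\sigma$-field generated by the random function $F$. Using $g_r$ in row $r$, we can write (\ref{detcond}) as
\[
\E\Big\{D\prod_{l>N}F(a_l,b_l)\Big\}=0,\qquad 
D=\det\Big[g_r'(a_j+b_jr)\prod_{l\leq N,\,l\neq j}g_r(a_l+b_lr)\Big]_{r,j=0}^N .
\]
The variables $F(a,b)$ are bounded, and $F(-a,-b)$ is the conjugate of $F(a,b)$. The monotone class theorem therefore gives $\E(D\mid\mathcal G)=0$.

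Let $\Omega_\varepsilon\in\mathcal G$ be the event that $|F|\geq1/2$ on $[-\varepsilon,\varepsilon]^2$, and put $p_r=g_r'/g_r$. For points $(a_j,b_j)$ in this square, we divide $D$ on $\Omega_\varepsilon$ by the $\mathcal G$-measurable variable $\prod_{l\leq N}F(a_l,b_l)$, and obtain
\begin{equation}\label{logdet}
\E\big\{1_{\Omega_\varepsilon}\det[p_r(a_j+b_jr)]_{r,j=0}^N\;\big|\;\mathcal G\big\}=0 .
\end{equation}
The determinant is linear in each column, so we may apply a difference operator in $(a_j,b_j)$ to column $j$.

Let $\Delta_q$ be the difference operator with increment $(-qh,h)$. It annihilates $p_q(a+bq)$, and acts on $p_r(a+br)$ as a difference of $p_r$ with step $(r-q)h$. Apply $\prod_{q\neq j}\Delta_q$ to column $j$, at the point $(x_j,0)$ and with $h=h_j$, where $|x_j|+N^2|h_j|\leq\varepsilon$. The matrix becomes diagonal. Its $j$th entry $d_j$ is an $N$th order difference of $p_j$ at $x_j$, and so depends on $g_j$ alone. But $d_j$ is also the result of applying the same operator to
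\[
\sum_rp_r(a+br)=\partial_aF(a,b)/F(a,b),
\]
so it is $\mathcal G$-measurable on $\Omega_\varepsilon$. Thus (\ref{logdet}) gives $\prod_jd_j=0$ almost surely on $\Omega_\varepsilon$.

Suppose that $\nu$ is non-Gaussian with positive probability. For small $\varepsilon$, the set $\Gamma$ of non-Gaussian characteristic functions with $|g|^{N+1}\geq1/2$ on $[-(N+1)\varepsilon,(N+1)\varepsilon]$ then has positive probability. If $g_j\in\Gamma$, then $d_j\neq0$ for some admissible rational $(x_j,h_j)$. Otherwise, mollifying $p_j$ and letting $h_j\to0$ would show that $p_j$ is a polynomial near the origin, contrary to Lemma~\ref{tools}(i). We can therefore fix $(x_j,h_j)$ so that $\mathP(g_j\in\Gamma,\,d_j\neq0)>0$ for each $j$. These $N+1$ events are independent, and their intersection lies in $\Omega_\varepsilon$. This is a contradiction.
\end{proof}

\begin{proposition}\label{gauss}
If $X$ is aperiodic and parametric, then it is Gaussian given $\I$.
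\end{proposition}

\begin{proof}
Return to $g(x)=|\varphi(xv)|^2$, and let $m_1=\int|y|\,\nu(dy)$, which is almost surely finite by Lemma~\ref{mean}. It need not be integrable, so we damp it by $\zeta=\prod_{l\geq l_0}g(1/l)$, where $l_0\geq1$. The bounds $1-\cos z\geq z^2/3$ for $|z|\leq1$, and $1-\cos z\leq\min(2,z^2/2)$, give
\[
(|y|-l_0)/6\;\leq\;\sum_{l\geq l_0}\{1-\cos(y/l)\}\;\leq\;3|y| .
\]
By the lower bound, $\zeta\leq e^{-(m_1-l_0)/6}$, so $\zeta m_1$ is bounded. By the upper bound, $\zeta\to1$ almost surely as $l_0\to\infty$.

The map
\[
(a_0,\dots,a_N)\mapsto\Big[\E\Big\{\zeta\prod_{l=0}^ng(a_l+b_lr)\Big\}\Big]_{r=0}^N
\]
is thus $C^1$, and it is a uniform limit of maps (\ref{scalar}). By Lemma~\ref{top} its Jacobian determinant vanishes. This is (\ref{detcond}) under the probability measure proportional to $\zeta\,d\mathP$. So $g$ is Gaussian almost surely on $\{\zeta>0\}$, and hence almost surely on letting $l_0\to\infty$. By Lemma~\ref{tools}(i), $X(v)$ is Gaussian given $\I$. Applying this to all rational weights on a finite set of sites completes the proof.
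\end{proof}

\subsection{Finitely Many Mixing Variables}

Let $X$ be aperiodic and $N$-parametric. Conditional laws given $\I$ are translation invariant. So $X$ has a constant conditional mean $M$ and conditional covariances $C(h)=\mathrm{cov}\{X(0),X(h)\mid\I\}$. Put $\sigma^2=C(0)$, and let $\mathcal E$ be the real vector space of random variables spanned by the $C(h)$. It is also spanned by the conditional variances $\mathrm{var}\{X(v)\mid\I\}$. Each of its elements is bounded in absolute value by a constant multiple of $\sigma^2$.

\begin{proposition}\label{finite}
If $X$ is aperiodic and parametric, then $\mathcal E$ is finite-dimensional.
\end{proposition}

\begin{proof}
Let $Q$ be the probability measure proportional to $e^{-\sigma^2}d\mathP$, and let $H$ be the closure of $\mathcal E$ in real $L^2(Q)$. The idea is that $H$ inherits a rank condition, which produces Gaussian fluctuations if $H$ is infinite-dimensional. These are incompatible with the positivity of variances.

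\emph{Step 1: the rank condition.} We claim that, for $f,f',e_0,\dots,e_N\in H$ and $\tau_0,\dots,\tau_N\geq0$,
\begin{equation}\label{rank}
\det\big[\E_Q\{e_j\,e^{\ii(f+\tau_rf')}\}\big]_{r,j=0}^N=0 .
\end{equation}
Let $e_l=\mathrm{var}\{X(v_l)\mid\I\}$, $l=0,\dots,n$, with $n\geq N$, so that $|\varphi(v_l)|^2=e^{-e_l}$. In (\ref{maps}), use the pairs of weights $(1_0,0)$, $(z_l^{1/2}v_l,0)$ and $(0,z_l'^{1/2}v_l)$, where $z_l,z_l'>0$, and the points $\tau_r^{1/2}$. Differentiating in $z_0,\dots,z_N$ and applying Lemma~\ref{top}, we get
\[
\det\Big[\E_Q\Big\{e_j\exp\Big(-\sum_l(z_l+\tau_rz_l')e_l\Big)\Big\}\Big]_{r,j=0}^N=0 .
\]
The left side is holomorphic when all $z_l,z_l'$ have positive real part, and is continuous up to the boundary. So it vanishes also for purely imaginary $z_l,z_l'$. Multilinearity in the $e_j$ gives (\ref{rank}) on $\mathcal E$, and continuity extends it to $H$.

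\emph{Step 2: a non-negative point of maximal rank.} The functions
\[
f\mapsto\E_Q\cos(\tau f),\qquad f\mapsto\E_Q\sin(\tau f),\qquad\tau>0,
\]
are $C^1$ on $H$. By (\ref{rank}), their derivatives at any point span a space of dimension at most $2N$. Let $q$ be the largest dimension attained. Choose $q$ of the functions, forming a map $F:H\to\mathR^q$ whose derivative has rank $q$ somewhere. By density, some $q\times q$ minor of $dF(f)$, in directions from $\mathcal E$, is non-zero at some $f\in\mathcal E$.

Along the line $f+t\sigma^2$ this minor is real-analytic in $t$, since $\sigma^2$ has exponential moments under $Q$. Moreover, $f+t\sigma^2\geq0$ for large $t$. So $dF$ has rank $q$ at some non-negative $f_0\in\mathcal E$.

\emph{Step 3: many variables with the same law.} Let $H_0=\ker dF(f_0)$. The implicit function theorem gives a bounded $C^1$ map $\kappa$, from a ball around $0$ in $H_0$ into the $q$-dimensional space $H_0^\perp$, with $\kappa(0)=0$, such that $F$ is constant and $dF$ has rank $q$ on the set of points $f_0+e+\kappa(e)$. By the maximality of $q$, the derivative of each function in Step 2 is, at these points, a linear combination of the components of $dF$. Each such function is therefore constant along the path $t\mapsto f_0+te+\kappa(te)$. Thus all the variables $f_0+e+\kappa(e)$ have the same law under $Q$.

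Suppose that $H$ is infinite-dimensional. Let $(e_n)$ be orthonormal in $H_0$, and for small $\varepsilon>0$ put $f_n=f_0+\varepsilon e_n+\kappa(\varepsilon e_n)$. The $f_n$ have the law of $f_0$, and no subsequence converges in $L^2(Q)$.

\emph{Step 4: the contradiction.} Pass to a subsequence as in Lemma~\ref{tools}(ii), with limit $\nu$ and random characteristic function $g$. The measure $\E_Q\nu$ is the law of $f_0$, so $\nu$ is carried by $[0,\infty)$. Weakly in $L^2(Q)$ we have $e^{\ii xf_n}\to g(x)$ and, by truncation, $f_ne^{\ii xf_n}\to-\ii g'(x)$. In (\ref{rank}), take
\[
f=\sum_la_lf_{n_l},\qquad f'=\sum_lb_lf_{n_l},\qquad e_j=f_{n_j},\qquad\tau_r=r,
\]
and let $n_0,n_1,\dots$ tend to infinity in turn. This gives (\ref{detcond}), so $\nu$ is Gaussian by Lemma~\ref{det}. A Gaussian law on a half-line is a point mass, say at $Z$. Then $f_n\to Z$ weakly, and $\E_QZ^2=\E_Qf_0^2=\E_Qf_n^2$. Hence $f_n\to Z$ in $L^2(Q)$, contrary to Step 3.
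\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ be a stationary field on $\mathbb Z^k$ or $\mathR^k$ that is continuous in probability and aperiodic. The following are equivalent.
\begin{itemize}
\item[(a)] $X$ is parametric.
\item[(b)] $X$ is a finite-factor normal mixture.
\end{itemize}
In this case the mixing variables can be taken $\I$-measurable and, for every $d$, the laws of all $d$-tuples of aggregates lie in a family with $d+md(d+1)/2$ parameters that satisfies (R1).
\end{theorem}

\begin{proof}
Assume (a). By Propositions~\ref{gauss} and~\ref{finite}, $X$ is Gaussian given $\I$, and $C(h)=\sum_jR_jC_j(h)$ for a basis $R_1,\dots,R_m$ of $\mathcal E$ and deterministic even functions $C_j$. The $C_j$ are bounded because $|C(h)|\leq\sigma^2$. The identity
\begin{equation}\label{cov}
\E[e^{\ii\{X(h)-X(0)\}}\mid\I]=e^{C(h)-\sigma^2}
\end{equation}
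shows that $C(h)$ is continuous in probability, so the $C_j$ are continuous. This proves (b).

Assume (b), and let $v_1,\dots,v_d$ be weights. The characteristic function of $\{X(v_i)\}_{i\leq d}$ is
\[
t\mapsto\E\exp\Big(\ii Mt^\top\beta-\frac12\sum_jR_j\,t^\top\Gamma_jt\Big),
\]
where $\beta_i=\sum_sv_i(s)$ and $(\Gamma_j)_{ii'}=\sum_{s,s'}v_i(s)v_{i'}(s')C_j(s'-s)$. The parameter $(\beta,\Gamma_1,\dots,\Gamma_m)$ is continuous in the weights. On the set of its attained values, the law is continuous in the parameter by dominated convergence.
\end{proof}

If $X$ is ergodic, the $\I$-measurable variables are constant, and we obtain the following answer to the permanence question.

\begin{corollary}\label{perm}
Let $X$ be stationary, continuous in probability and parametric. If $X$ is weakly mixing, or if it is ergodic and isotropic on $\mathR^k$ with $k\geq2$, then it is Gaussian.
\end{corollary}

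For example, a non-Gaussian mixing field cannot have all its pairs of aggregates GH, even if every GH parameter may vary with the pair. The same holds for finite mixtures of GH laws with a bounded number of components.

Neither the use of pairs nor aperiodicity can be dispensed with. A symmetric stable moving average with index below two is mixing, and its single aggregates lie in a one-parameter scale family. The periodic field $\cos(s+U)$, with $U$ uniform on $[0,2\pi]$, is ergodic and $4$-parametric, but is not of the form (\ref{mix}).

An infinite exchangeable sequence is aperiodic, and has $C(h)=0$ for $h\neq0$. It is therefore parametric if and only if it is a location-scale mixture of independent standard normal variables. This extends the theorems of Schoenberg (1938) and Smith (1981) from rotational symmetry to arbitrary parametric families.

\section{Applications to Spatial Extremes}

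Both applications use a uniform form of decorrelation. Let $X$ be aperiodic and parametric, and let $(h_n)$ be any sequence such that $e^{\ii X(h_n)}\to\varphi(1_0)$ weakly in $L^2$. Then there are constants $\varepsilon_n\to0$ with
\begin{equation}\label{decay}
C_j(h_n)\to0\ \text{ for each }j,\qquad |C(h_n)|\leq\varepsilon_n\sigma^2\ \text{ almost surely}.
\end{equation}
Indeed, by (\ref{cov}), $e^{C(h_n)-\sigma^2}\to e^{-\sigma^2}$ weakly. Every limit point $(c_j)$ of the bounded sequence $\{C_j(h_n)\}_{j\leq m}$ thus satisfies $\sum_jc_jR_j=0$, and so is zero. The second claim follows because each $|R_j|$ is bounded by a multiple of $\sigma^2$.

\subsection{Tail Dependence at Short and Long Range}

The next result concerns only the copula. It therefore also covers every continuous, strictly increasing marginal transformation of a parametric field.

\begin{theorem}\label{tail}
Let $X$ be a stationary, isotropic and parametric field on $\mathR^k$, $k\geq2$, that is continuous in probability and has continuous margins. Then exactly one of the following holds:
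\begin{itemize}
\item[(i)] $\lim_{u\to1}\chi_u(h)=0$ for every $h\neq0$;
\item[(ii)] $\limsup_{u\to1}\inf_h\chi_u(h)>0$.
\end{itemize}
Moreover, if $\chi_u(h)\to1-u$ as $\|h\|\to\infty$ for every $u$, then the margins of $X$ are Gaussian and (i) holds.
\end{theorem}

\begin{proof}
The spectral measure of $f=e^{\ii X(0)}-\varphi(1_0)$ is rotation invariant and has no atom at the origin. Since $k\geq2$, its Fourier transform vanishes at infinity, and hence $T_hf\to0$ weakly as $\|h\|\to\infty$. By (\ref{decay}), each $C_j$ vanishes at infinity.

Let $\mathcal K$ be the compact set of correlation functions in the span of the $C_j$. It contains $C/\sigma^2$ almost surely on $\{\sigma>0\}$. If it is empty, $X$ is constant in space and $\chi_u\equiv1$, so assume otherwise. A correlation function with $|\rho(h)|=1$ satisfies $\rho(2nh)=1$ for all $n$. Thus
\[
\rho^*(h)=\max_{\rho\in\mathcal K}|\rho(h)|
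\]
is less than one for $h\neq0$. It is continuous and vanishes at infinity, and all $\rho\in\mathcal K$ are positive on a common neighborhood of the origin. So there is $\rho_0<1$ such that $\rho(h)\geq-\rho_0$ for all $\rho\in\mathcal K$ and all $h$.

Let $x_u$ be a $u$-quantile of $X(0)$, and put $Z_u=(x_u-M)/\sigma$. On $\{\sigma=0\}$, set $Z_u=-\infty$ if $M>x_u$ and $Z_u=\infty$ otherwise. For a standard normal pair $(N_1,N_2)$ with correlation $\rho$, let $q(z,\rho)=\mathP(N_2>z\mid N_1>z)$, with $q(-\infty,\cdot)=1$. This function is non-decreasing in $\rho$, and tends to zero as $z\to\infty$ if $\rho<1$. We have
\[
\chi_u(h)=\E\big[q\{Z_u,C(h)/\sigma^2\}\mid X(0)>x_u\big].
\]
If $\mathP\{Z_u\leq t\mid X(0)>x_u\}\to0$ as $u\to1$ for every $t$, then bounding the correlation by $\rho^*(h)$ gives (i). Otherwise, for some $t$, this probability stays above some $c>0$ along a sequence $u\to1$. Along that sequence,
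\[
\chi_u(h)\geq c\,\mathP(N_1>t,N_2>t)>0\quad\text{for all }h,
\]
where $(N_1,N_2)$ has correlation $-\rho_0$. This gives (ii).

Finally, let $p_u=\mathP\{X(0)>x_u\mid\I\}$. Since $\rho^*(h)\to0$, we have
\[
\chi_u(h)\to1-u+\mathrm{var}(p_u)/(1-u)\quad\text{as }\|h\|\to\infty .
\]
If this limit is $1-u$ for every $u$, then every $Z_u$ is a finite constant, so $M$ and $\sigma>0$ are constants. The margins are then Gaussian and $Z_u\to\infty$, which gives (i).
\end{proof}

Within this class of fields, a tail dependence coefficient that is positive at a single distance therefore cannot decay to zero with distance. The limitation is shared by every parametric family that is closed under aggregation, however large.

\subsection{Closure under Conditioning}

The GH family is also closed under conditioning. Adding this requirement reduces the $m$ variance components in (\ref{mix}) to one, apart from a finite choice.

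\begin{theorem}\label{cond}
Let $X$ be stationary, continuous in probability, aperiodic and parametric. Suppose that one family of laws on $\mathR$, with finitely many parameters and satisfying (R2), almost surely contains the conditional law of $X(v_0)$ given $X(v_1),\dots,X(v_n)$, for all $n$ and all weights. Then $X$ has the law of
\[
M+\sqrt R\,W_J(s),\qquad s\in\mathcal S,
\]
where $J$ takes finitely many values, and the $W_j$ are standardized stationary Gaussian fields independent of $(M,R,J)$.
\end{theorem}

\begin{proof}
We must show that the function $C/\sigma^2$ takes finitely many values on $\{\sigma>0\}$. Finitely many lags determine this function. So if the claim fails, there is a lag $h$ for which the law of $\rho=C(h)/\sigma^2$ on $\{\sigma>0\}$ has infinite support. Let $N$ now be the number of parameters of the conditional family, and put $K=N+2$ and $n=2K+1$. Take $c_0,\dots,c_n\in(0,1)$, with $c_1,\dots,c_n$ distinct, and put $a_l=\sigma^2(1+c_l\rho)$.

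A suitable combination of $X(0)$ and $X(h)$ has conditional variance $a_l/2$. Let $Y_l$ be the difference of two translates of it, so that $Y_l$ has conditional mean zero. Now (\ref{decay}) applies to $(h_p+s)_p$ for each fixed $s$, where $(h_p)$ is the sequence in (\ref{shift}). Choosing the translations successively from this sequence, we can make the conditional covariance matrix of $(Y_0,\dots,Y_n)$ equal to $\mathrm{diag}(a_l)+\sigma^2o(1)$, where $o(1)$ is uniform over the sample space.

The vector $(Y_1,\dots,Y_n)$ has a positive density away from the origin. By Bayes' formula, the conditional characteristic function of $Y_0$ at a fixed argument is smooth in the conditioning value $y\neq0$. For any $N+1$ arguments, the real parts of these functions map almost every $y$ into a null subset of $\mathR^{N+1}$, by (R2). Their Jacobian matrix therefore has rank at most $N$ everywhere.

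Functions of the form $\sigma^{-p}e^{-c/\sigma^2}$, with $p\geq0$ and $c>0$, are bounded, so dominated convergence lets us remove the $o(1)$ term in the first derivatives. The same rank bound thus holds for the functions
\[
y\mapsto\frac{\E(\zeta_ye^{-ta_0})}{\E(\zeta_y)},\quad t\geq0,\qquad\text{where}\quad
\zeta_y=1_{\{\sigma>0\}}\prod_{l=1}^na_l^{-1/2}e^{-y_l^2/(2a_l)} .
\]
Clearing the denominator raises the rank by at most one. Hence, for all $y_l>0$ and $t_r\geq0$,
\[
\det\big[\E(\zeta_y\,a_j^{-1}e^{-t_ra_0})\big]_{r,j=1}^K=0 .
\]

Use an independent copy $(\sigma_r,\rho_r)$, conditioned on $\sigma_r>0$, in row $r$, and write $a_{rl}=\sigma_r^2(1+c_l\rho_r)$. The identity then says that a Laplace transform of
\[
Z=\Big\{(a_{r0})_{r\leq K},\ \Big(\sum_ra_{rl}^{-1}\Big)_{1\leq l\leq n}\Big\}
\]
vanishes. By uniqueness of Laplace transforms, the signed measure with density
\[
D\prod_{r\leq K}\prod_{l=1}^n a_{rl}^{-1/2}e^{-1/a_{rl}},\qquad D=\det[a_{rj}^{-1}]_{r,j=1}^K,
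\]
vanishes on the $\sigma$-field generated by $Z$.

The rational function $c\mapsto\sum_r\sigma_r^{-2}(1+c\rho_r)^{-1}$ has degree at most $K$, so its values at $c_1,\dots,c_{2K+1}$ determine it. Let $\Omega_0$ be the event that it has $K$ distinct finite poles and that the $a_{r0}$ are distinct. This event is determined by $Z$. On $\Omega_0$, the poles and residues determine the set of pairs $(\sigma_r,\rho_r)$, and the $a_{r0}$ determine their order. So $D$ is a function of $Z$ on $\Omega_0$, and must vanish there almost surely.

However, $D$ is a non-zero multiple of a Cauchy determinant on $\Omega_0$, and so does not vanish there. With positive probability the $\rho_r$ are distinct and non-zero, and then the $a_{r0}$ are distinct for all but finitely many $c_0$. By Fubini's theorem, $\mathP(\Omega_0)>0$ for some $c_0$. This is a contradiction.
\end{proof}

The index $J$ cannot be removed. If $X$ is one of two mixing Gaussian fields, chosen by a coin toss, then all its conditional laws are mixtures of at most two normal laws.

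\section{Discussion}

We have shown that, among aperiodic stationary fields that are continuous in probability, parametric closure of pairs of aggregates characterizes the finite-factor normal mixtures. Closure under conditioning then leaves only location-scale mixtures with finitely many correlation functions. The model of Zhang et al.\ (2022) is thus close to the most general one with the closure properties of the GH family. A stationary isotropic model whose tail dependence fades with distance has to give up closure under aggregation on every marginal scale. Our results do not exclude models that are tractable for other reasons, for instance through numerical or simulation-based inference.

Several questions remain. Our proof uses weights of both signs, and we do not know whether closure under positive weights alone leads to the same conclusion. We have not classified parametric fields that are non-stationary or have periodic components. Finally, the argument is qualitative. It would be useful to know how many parameters are needed to approximate the aggregates of a given non-Gaussian mixing field to a prescribed accuracy.

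\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. J. (1977). Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. \emph{Z. Wahrsch. Verw. Gebiete} 40, 59--82.

Bl{\ae}sild, P. and Jensen, J. L. (1981). Multivariate distributions of hyperbolic type. In \emph{Statistical Distributions in Scientific Work}, Vol. 4, 45--66. Reidel.

Chamberlain, G. (1983). A characterization of the distributions that imply mean-variance utility functions. \emph{J. Econom. Theory} 29, 185--201.

Chil\`es, J.-P. and Delfiner, P. (2012). \emph{Geostatistics: Modeling Spatial Uncertainty}, 2nd ed. Wiley.

Coles, S., Heffernan, J. and Tawn, J. (1999). Dependence measures for extreme value analyses. \emph{Extremes} 2, 339--365.

Dell'Oro, L., Gaetan, C. and Opitz, T. (2026). Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.

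Hardin, C. D. (1982). On the linearity of regression. \emph{Z. Wahrsch. Verw. Gebiete} 61, 293--302.

H\"ausler, E. and Luschgy, H. (2015). \emph{Stable Convergence and Stable Limit Theorems}. Springer.

Hazra, A., Huser, R. and Bolin, D. (2025). Efficient modeling of spatial extremes over large geographical domains. \emph{J. Comput. Graph. Statist.} 34.

Herman, G. T. and Kuba, A., eds. (1999). \emph{Discrete Tomography}. Birkh\"auser.

Hurewicz, W. and Wallman, H. (1941). \emph{Dimension Theory}. Princeton University Press.

Huser, R., Opitz, T. and Thibaud, E. (2017). Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spat. Stat.} 21, 166--186.

Huser, R., Opitz, T. and Wadsworth, J. (2024). Modeling of spatial extremes in environmental data science: time to move away from max-stable processes. arXiv:2401.17430.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

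Kano, Y. (1994). Consistency property of elliptic probability density functions. \emph{J. Multivariate Anal.} 51, 139--147.

Krupskii, P. and Huser, R. (2022). Modeling spatial tail dependence with Cauchy convolution processes. \emph{Electron. J. Stat.} 16, 6135--6174.

Lee, J., Lee, K., Oh, J. and Kim, S. (2026). The Bayesian representer theorem and its characterization. arXiv:2612.00717.

Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.

Morris, S. A., Reich, B. J., Thibaud, E. and Cooley, D. (2017). A space-time skew-$t$ model for threshold exceedances. \emph{Biometrics} 73, 749--758.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.

Smith, A. F. M. (1981). On random sequences with centred spherical symmetry. \emph{J. R. Stat. Soc. B} 43, 208--209.

Vershik, A. M. (1964). Some characteristic properties of Gaussian stochastic processes. \emph{Theory Probab. Appl.} 9, 353--356.

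Zhang, Z., Huser, R., Opitz, T. and Wadsworth, J. (2022). Modeling spatial extremes using normal mean-variance mixtures. \emph{Extremes} 25, 175--197. arXiv:2105.05314.

Zheng, Y. and Zhou, Q. (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

\endgroup
\end{document}
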